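# The Cost of Evidence in Symmetric Connectionist Networks That Anneal Near Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how long a symmetric network must anneal near equilibrium to find a preferred model that agrees with $k$ clamped literals. The designer may use any hidden units and any sequence of energy functions fixed before the evidence arrives. We assume that each of the $n$ atoms has one binary unit, that the network starts at random, and that a step changes at most a small constant fraction of the atoms. "Near equilibrium" means that, outside a failure event, no state is ever more than $M$ times as likely as it is in equilibrium.

For every $\epsilon>0$ there are knowledge bases of parity constraints for which success in $T$ steps requires $TM=\Omega((4/3-\epsilon)^k/n)$. This holds for random evidence, with $k$ up to a small constant fraction of $n$, and needs no complexity assumption. Conversely, $O(n(4/3)^k)$ steps with $M=2$ suffice for every knowledge base, if the evidence is sampled from a preferred model and energies of arbitrary order are allowed. In the same setting we find the exact time exponent for recalling random memories from short cues, and we classify the Boolean rule languages that can be annealed quickly. An example shows that the equilibrium assumption cannot be dropped.

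## 1. Introduction

A person who is told a few facts quickly fills in a plausible picture of the rest, and it matters little which facts were given. Symmetric networks offer a simple account of this ability. Knowledge is stored once, as an energy function. The facts of the moment are clamped, and the other units relax.

[Pinkas 91] gave this account a logical basis by proving that symmetric networks and penalty logic describe the same rankings of models. The inference engine proposed there searches for preferred models by annealing. Sufficiently slow annealing is reliable, because the network follows its equilibrium distribution down to the global minima. That paper accepts an exponential worst case, since the reasoning problem is NP-hard.

This leaves a design question open. A knowledge base has many translations into a network. We may add hidden units and high-order connections, and we may replace cooling by any other path of energy functions. If the knowledge base is tractable, can some design make reliable annealing fast? NP-hardness does not answer this question, and neither does the analysis of any one translation.

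We show that the answer is no, for a reason that lies in preferential semantics itself. A preferred model remains preferred when facts that hold in it are added to the evidence. As a consequence, a network in equilibrium cannot reliably point to a large set of unclamped units. But a network that is approaching an isolated model does point to such a set, namely the units it still has to flip.

Throughout, evidence is imposed by clamping one binary unit per atom, and the start is random. The lower bounds concern runs that change a limited number of atoms per step and stay within a factor $M$ of equilibrium. The purpose of the article is to show that:

1. for some parity knowledge bases and random evidence of $k$ literals, every design needs $TM=\Omega((4/3-\epsilon)^k/n)$;
2. the base $4/3$ is optimal;
3. recalling one of $K$ random memories from a cue of $\log_2K$ bits costs $TM=K^{0.415\ldots+o(1)}$, when $K$ is superpolynomial and subexponential in $n$; and
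4. among finite Boolean rule languages, exactly the Horn, dual Horn and 2-CNF languages escape an exponential bound.

Section 2 defines annealing. Section 3 limits what a state can reveal about the clamps. Section 4 proves the lower bound, and section 5 constructs a matching schedule. Section 6 treats memories and rule languages. Section 7 discusses related work and limitations, and section 8 concludes.

## 2. Reasoning by annealing

### 2.1. Knowledge and evidence

A knowledge base of penalty logic is a finite set of formulas with positive penalties. Its *preferred models* are the assignments that minimize the total penalty of the violated formulas. We denote their set by $S\subseteq\{0,1\}^n$. If the formulas are jointly satisfiable, $S$ is their set of models.

**DEFINITION 2.1** *Evidence* $e$ is an assignment of values to a set $B(e)$ of atoms, which are said to be *clamped*. We write $x\models e$ if $x$ agrees with $e$. A *solution* for $e$ is a member of $S$ that agrees with $e$. The evidence is *consistent* if it has a solution.

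For consistent $e$, the solutions are exactly the preferred models given the strict evidence $e$. The task of the network is to find one.

We use two distributions of evidence. In both, $B(e)$ is a uniformly random set of $k$ atoms. In *uniform $k$-evidence* the values are independent fair bits. In *sampled $k$-evidence* they are copied from a uniformly random member of $S$.

### 2.2. Energy functions and schedules

A *state* is a pair $\omega=(x,h)$. The visible part is $x\in\{0,1\}^n$, and the hidden part $h$ ranges over an arbitrary finite set. An *energy function* $E$ is any real function of the state, with the temperature absorbed into it. Its *equilibrium* under $e$ is

$$\pi_E^e(x,h)=\frac{\exp(-E(x,h))}{\sum_{x'\models e,\;h'}\exp(-E(x',h'))}\qquad\text{for }x\models e.$$

Distances are Hamming distances between visible parts.

**DEFINITION 2.2** An *annealing* has a schedule of energy functions $E_0=0,E_1,\dots,E_T$ and a *read-out* $o$ that maps states to $\{0,1\}^n$. These may depend on the knowledge base and on $k$, but not otherwise on the evidence.

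Given $e$, the run is a Markov chain $\omega_0,\dots,\omega_T$ on the states that agree with $e$. The state $\omega_0$ is uniform. Step $t$ preserves $\pi_t^e=\pi_{E_t}^e$ and changes at most $\Delta$ visible units. The transition probabilities may depend on $e$ in any way.

The run *succeeds* if $o(\omega_t)$ is a solution for some $t$.

The Boltzmann machine [Hinton, Sejnowski 86] is the case $E_t=\beta_tE$, $\Delta=1$ and $o(x,h)=x$. The definition allows much more. A single step may resample all the hidden units, and the solution may be computed from them.

### 2.3. Closeness to equilibrium

**DEFINITION 2.3** Let $M\ge1$, and let $G$ be an event, which may depend on the evidence and on the whole run. An annealing is *$M$-close on $G$* if, for all $e$, $t$ and $\omega$,

$$\Pr[\omega_t=\omega\text{ and }G\mid e]\le M\,\pi_t^e(\omega).$$

Nothing is required of the runs outside $G$. The condition has a physical meaning. Define the *excess work* up to time $t$ by

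$$W_t=\sum_{j=1}^t\ln\frac{\pi_{j-1}^e(\omega_{j-1})}{\pi_j^e(\omega_{j-1})}.$$

This is the work done on the network by changing its energy function, minus the change in its equilibrium free energy. It is the quantity that slow annealing makes small. The next lemma is a form of the identity of [Jarzynski 97] and [Neal 01].

**Lemma 1** *For $a\ge 0$, every annealing is $\exp(a)$-close on the event $\max_tW_t\le a$.*

**Proof:** Fix $e$, and let $g_t(\omega)$ be the expectation of $\exp(-W_t)\,1[\omega_t=\omega]$. Then $g_0=\pi_0^e$. If $g_{t-1}=\pi_{t-1}^e$ and $P_t$ is the transition matrix of step $t$, then

$$g_t(\omega)=\sum_{\omega'}g_{t-1}(\omega')\frac{\pi_t^e(\omega')}{\pi_{t-1}^e(\omega')}P_t(\omega',\omega)=\pi_t^e(\omega).$$

On the given event $\exp(-W_t)\ge\exp(-a)$, and the claim follows. □

## 3. What a state can reveal about the clamps

This section does not involve the knowledge base. It uses one property of equilibrium, known in the theory of choice as regularity [Block, Marschak 60].

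**DEFINITION 3.1** A *belief rule* $\nu$ assigns to every evidence $e$ a distribution $\nu^e$ on the states that agree with $e$. It is *regular* if $\nu^{e'}(\omega)\ge\nu^e(\omega)$ whenever $e'$ extends $e$ and $\omega$ agrees with $e'$.

**EXAMPLE 3.1** The rule $e\mapsto\pi_E^e$ is regular, since extending $e$ can only decrease the denominator. The rule that picks uniformly among the best states of a ranking is also regular. So is any mixture of regular rules whose coefficients do not depend on $e$.

Let $Y$ be any function that maps a state to a set of atoms. We think of $Y(\omega)$ as a set that the state claims to be unclamped.

**Lemma 2** *Let $\nu$ be regular and $0<p<1$. Clamp each atom independently with probability $p$, to a fair random value, and draw $\omega$ from $\nu^e$. Then for every integer $s\ge1$,*

$$\Pr\big[\,|Y(\omega)|\ge2s\text{ and }Y(\omega)\cap B(e)=\emptyset\,\big]\le(1-p)^s.$$

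**Proof:** Fix $\omega=(x,h)$ and write $Y=Y(\omega)$. For a set $B$ of atoms, let $u(B)$ be the probability of $\omega$ under the evidence that clamps $B$ to its values in $x$. By regularity, $u$ is nondecreasing in $B$.

Put $\lambda=p/(2-2p)$. The probability that the clamped set is $B$ and the state is $\omega$ equals

$$(p/2)^{|B|}(1-p)^{n-|B|}u(B)=(1-p)^n\lambda^{|B|}u(B).$$

Splitting each $B$ into its part $A$ outside $Y$ and its part $J$ inside $Y$, we get

$$\sum_B\lambda^{|B|}u(B)\ \ge\sum_{A\cap Y=\emptyset}\ \sum_{J\subseteq Y}\lambda^{|A|+|J|}u(A)=(1+\lambda)^{|Y|}\sum_{A\cap Y=\emptyset}\lambda^{|A|}u(A).$$

Hence, given $\omega$, the clamped set avoids $Y$ with probability at most $(1+\lambda)^{-|Y|}$. Finally,

$$(1+\lambda)^{-1}=\frac{1-p}{1-p/2}\le\sqrt{1-p}.$$

Averaging over $\omega$ proves the lemma. □

**Theorem 1** *Let $\nu$ be regular, let $e$ be uniform $k$-evidence, and draw $\omega$ from $\nu^e$. For every integer $s$ with $1\le s\le n/2$,*

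$$\Pr\big[\,|Y(\omega)|\ge2s\text{ and }Y(\omega)\cap B(e)=\emptyset\,\big]\le(n+1)(1-s/n)^k.$$

**Proof:** Call this probability $Q$. The bound is trivial for $k=0$, and $Q=0$ for $k>n-2s$. Otherwise apply lemma 2 with $p=k/(n-s)$. Conditioned on having $k$ literals, the evidence of that lemma is uniform $k$-evidence. Therefore

$$Q\binom nk p^k(1-p)^{n-k}\le(1-p)^s.$$

The binomial distribution with parameters $n-s$ and $p$ has its mode at $k$, so

$$\binom{n-s}kp^k(1-p)^{n-s-k}\ge\frac1{n+1}.$$

Together these give $Q\le(n+1)\binom{n-s}k/\binom nk\le(n+1)(1-s/n)^k$. □

**EXAMPLE 3.2** Suppose that every unclamped unit is driven to 0. A unit that shows 1 is then known to be clamped. A unit clamped to 0, however, looks like an unclamped one, so about half of the evidence is invisible. Lemma 2 is proved by showing that no regular rule identifies unclamped units better than this one does.

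## 4. A lower bound for all networks

### 4.1. A gap around the solutions

Let $L(r)$ be the largest number of members of $S$ in a ball of radius $r\le n$. When $L(r)$ is small, every energy function leaves a nearly empty shell around the solutions, for almost all evidence.

**Theorem 2** *Let $\nu$ be regular, let $e$ be uniform $k$-evidence, and draw $(x,h)$ from $\nu^e$. For integers $r,s$ with $2\le2s\le r\le n$, the probability that some solution lies at a distance between $2s$ and $r$ from $x$ is at most $L(r)(n+1)(1-s/n)^k$.*

**Proof:** List, in a fixed order, the members of $S$ within distance $r$ of $x$. Let $Y_l$ be the set of atoms on which $x$ differs from the $l$-th of them, or the empty set if there are fewer than $l$. Each $Y_l$ is a function of the state alone. If the $l$-th member is a solution, then both it and $x$ agree with $e$, so $Y_l$ avoids $B(e)$. Apply theorem 1 for $l=1,\dots,L(r)$. □

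### 4.2. Crossing the gap

We state the bound for a class of procedures wider than annealing.

**DEFINITION 4.1** A *search* produces, for each $e$, random states $\omega_0,\dots,\omega_T$ that agree with $e$. Certain fixed times, including 0, are *restarts*. At a restart the visible part is uniform among the assignments that agree with $e$. At any other time it is within distance $\Delta$ of an earlier state. Read-out and success are as in definition 2.2.

The search is *$M$-regular on $G$* if for each $t$ there is a regular rule $\nu_t$ such that, for all $e$ and $\omega$,

$$\Pr[\omega_t=\omega\text{ and }G\mid e]\le M\nu_t^e(\omega).$$

**EXAMPLE 4.1** An annealing that is $M$-close on $G$ is $M$-regular on $G$. Suppose that each $E_t$ may instead be chosen, after seeing $e$, from a fixed list of $m$ functions. The search is then $mM$-regular on $G$: take for $\nu_t$ the uniform mixture of the $m$ equilibria.

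**EXAMPLE 4.2** Simulated tempering [Marinari, Parisi 92] moves among fixed energies $E_0=0,\dots,E_{m-1}$. It preserves the distribution $\alpha_j\pi_j^e(\omega)$ on pairs $(j,\omega)$. Let the probabilities $\alpha_j$ be tuned to the evidence in any way, subject to $\alpha_0\ge\alpha$.

The start at level 0 in a uniform state is at most $1/\alpha$ times the stationary distribution, and each step preserves this inequality. The search is therefore $(m/\alpha)$-regular on the whole probability space. No assumption about mixing is needed.

**Theorem 3** *Let $r\le n$ and $s=\lfloor(r-\Delta)/2\rfloor\ge1$. Let $V$ be the fraction of $\{0,1\}^n$ within distance $r$ of $S$. If a search is $M$-regular on $G$, then under uniform $k$-evidence*

$$\Pr[G\text{ and success}]\le(T+1)\Big(V+M\,(L(r)+1)(n+1)(1-s/n)^k\Big).$$

**Proof:** Let $x_t$ be the visible part of $\omega_t$. Consider three events at time $t$:

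- (a) $t$ is a restart and $x_t$ is within distance $r$ of $S$;
- (b) some solution lies at a distance between $2s$ and $r$ from $x_t$;
- (c) $o(\omega_t)$ agrees with $e$ and differs from $x_t$ on at least $2s$ atoms.

Put $\theta=(n+1)(1-s/n)^k$. Averaged over the evidence, a restart is uniform on the cube, so (a) has probability at most $V$. By theorem 2, the probability of (b) and $G$ is at most $ML(r)\theta$. By theorem 1, applied to the set on which $o(\omega)$ and $x$ differ, the probability of (c) and $G$ is at most $M\theta$.

It remains to show that success implies one of these events at some time. Suppose that $o(\omega_t)$ is a solution and (c) fails. Then $x_t$ is within distance $2s\le r$ of a solution. Let $t'$ be the first time at which the state is within distance $r$ of some solution $c$.

If $t'$ is a restart, (a) holds. Otherwise $x_{t'}$ is within $\Delta$ of an earlier state, whose distance from $c$ exceeds $r$. The distance from $x_{t'}$ to $c$ then exceeds $r-\Delta\ge2s$, and (b) holds. □

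### 4.3. Parity constraints

We apply the bound to knowledge bases whose solutions can be found by Gaussian elimination.

**Theorem 4** *For every $0<\epsilon<1/4$ there are constants $\gamma,C>0$ such that, for all large $n$, some system of parity constraints on $n$ atoms has the following properties whenever $k,\Delta\le\gamma n$.*

1. *All evidence with $k$ literals is consistent, and sampled $k$-evidence is uniform.*
2. *On such random evidence, every search that is $M$-regular on $G$ satisfies*
$$\Pr[G\text{ and success}]\le Cn\,(T+1)\,M\,(3/4+\epsilon)^k.$$
3. *In particular, every annealing satisfies, for all $a\ge0$,*
$$\Pr\big[\text{success and }\max_tW_t\le a\big]\le Cn\,(T+1)\exp(a)\,(3/4+\epsilon)^k.$$

**Proof:** Put $\eta=\epsilon/2$ and $m=\lfloor\eta^4n\rfloor$. Choose $0<\gamma\le\eta^2$ with binary entropy less than $\eta^4$. Let $A$ be a uniformly random $n\times m$ matrix over $GF(2)$, and let $S$ be its column space.

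By Hoeffding's inequality, the probability that $Az$ has weight below $(1/2-\eta^2)n$ for some $z\ne0$ is at most $2^m\exp(-2\eta^4n)=o(1)$. The probability that some nonempty set of at most $\gamma n$ rows sums to zero is at most $2^{-m}\sum_{i\le\gamma n}\binom ni=o(1)$. Fix a matrix for which neither happens.

Being a subspace, $S$ is the set of models of a homogeneous parity system. Any $k$ rows of $A$ are independent, which proves part 1.

Take $r=\lfloor(1/2-\eta)n\rfloor$. We bound $L=L(r)$ by the usual Johnson argument. In $\pm1$ notation, distinct members of $S$ have inner product at most $2\eta^2n$. A member within distance $r$ of $x$ has inner product at least $2\eta n$ with $x$. Cauchy–Schwarz, applied to $x$ and the sum of $L$ such members, gives

$$(2\eta nL)^2\le n\,(Ln+2\eta^2nL^2).$$

Hence $L\le1/(2\eta^2)$.

Next, Hoeffding's inequality gives

$$V\le2^m\exp(-2\eta^2n)\le\exp(-\eta^2n)\le(3/4)^k.$$

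For large $n$ we also have $s\ge(1/4-2\eta)n$, so $1-s/n\le3/4+\epsilon$. Theorem 3 now gives part 2, and lemma 1 gives part 3. □

For polynomial $T$ and $k$ proportional to $n$, success therefore requires, up to an exponentially small probability, excess work proportional to $n$ at some moment. This holds even for a network of exponential size that contains a table of all the models.

## 5. A matching schedule

The construction builds on example 3.2. The network drives its units to a default pattern and sees which of them resist. It then moves toward a model that explains the resisting units.

Let $N(e)$ be the number of solutions for $e$. We regard evidence as a set of literals, and for consistent $e$ with $k$ literals we put

$$q(e)=2^{-k}\sum_{R\subseteq e}\frac{N(e)}{N(R)}.$$

**Lemma 3** *For every $S$ and every $\ell\ge1$ there is a randomly chosen annealing with no hidden units, $\Delta=1$ and $T\le3n\ell$ that has the following properties. It is 2-close on an event $G$, and for each consistent $e$,*

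$$\Pr[G\text{ and success}\mid e]\ge0.99-(1-q(e))^\ell.$$

*The probability includes the choice of the schedule, which is independent of $e$.*

**Proof:** We first describe a sequence of rankings at zero temperature. At each step one prescribed unit, if it is unclamped, takes the value that the new ranking prefers. Write $z[e]$ for the assignment $z$ overwritten by $e$.

*Start.* Pick a uniformly random default $d\in\{0,1\}^n$. For $t=1,\dots,n$, rank $x$ by the number of $i\le t$ with $x_i\ne d_i$, and update unit $t$. After each step the state is uniform among the best states that agree with $e$. It ends at $d[e]$.

*Trial.* Order $S$ uniformly at random. Let $j(x)$ be the position of the first member of $S$ that agrees with $x$ wherever $x$ differs from $d$. Let $z_t(x)$ equal that member on the first $t$ atoms and equal $d$ on the rest. If there is no such member, put $j(x)=|S|+1$ and $z_t(x)=d$. Define

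$$\rho_t(x)=(n+1)\,j(x)+\operatorname{dist}(x,z_t(x)),\qquad 0\le t\le n.$$

Let $R$ consist of the literals of $e$ that disagree with $d$, and let $c$ be the first member of $S$ that agrees with $R$. Let $c_t$ equal $c$ on the first $t$ atoms and $d$ on the rest.

For every $x\models e$, the value $j(x)$ is at least the position of $c$. The state $c_t[e]$ attains this value, since it differs from $d$ only where it agrees with $c$. Among the states that agree with $e$, it is the unique closest one to $c_t$. Thus $c_t[e]$ is the unique minimum of $\rho_t$ under $e$.

The states $c_{t-1}[e]$ and $c_t[e]$ differ at most at unit $t$, and $c_0[e]=d[e]$. The network can therefore follow the minima of $\rho_1,\dots,\rho_n$ with one update each, and return the same way. At the turning point it is in the state $c[e]$, which is a solution if $c\models e$.

The set $R$ is a uniform subset of $e$, and $c$ is uniform among the $N(R)$ members that agree with $R$. Hence $c\models e$ with probability $q(e)$.

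*Repetition.* Change $d$ into an independent default, one bit at a time, ranking states by their distance from the current default. Run another trial with a fresh order, and continue until $\ell$ trials are done. All of them fail with probability at most $(1-q(e))^\ell$.

*Positive temperature.* Multiply all the rankings by a large $\beta$ and use Boltzmann updates. Let $G$ be the event that $e$ is consistent and every update agrees with the zero-temperature one. For large enough $\beta$, the event $G$ has probability at least $0.99$ under each consistent $e$. Also, every equilibrium then gives its minima a total probability of at least $1/2$, shared equally. The annealing is therefore 2-close on $G$. □

**Theorem 5** *For every knowledge base and every $k\le n$ there is an annealing with no hidden units, $\Delta=1$ and $T=O(n(4/3)^k)$ that is 2-close on an event $G$ and has $\Pr[G\text{ and success}]\ge0.9$ on sampled $k$-evidence. Its energy functions may have arbitrary order.*

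**Proof:** The numbers $\tau(R)=2^{|R|}/3^k$ form a distribution on the subsets of $e$, and

$$q(e)=(3/4)^k\sum_{R\subseteq e}\tau(R)\,b(e,R),\qquad b(e,R)=2^{k-|R|}\frac{N(e)}{N(R)}.$$

Fix the atoms of $e$, and fix the atoms and values of $R$. There are $2^{k-|R|}$ ways to complete $R$ to $e$, and a completion is sampled with probability $N(e)/N(R)$. So $b(e,R)<1/100$ has probability at most $1/100$.

By Markov's inequality, with probability at least $0.98$ over $e$, the subsets with $b(e,R)\ge1/100$ carry at least half of $\tau$. In that case $q(e)\ge(3/4)^k/200$.

Apply lemma 3 with $\ell=\lceil1000\,(4/3)^k\rceil$. The probability of $G$ and success is at least $0.99-0.02-\exp(-5)>0.9$. Some fixed choice of the defaults and orders does at least as well. □

Theorems 4 and 5 together show that $4/3$ is the exact base for the hardest knowledge bases.

## 6. Memories and rule languages

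### 6.1. Recall from a short cue

Let $S$ consist of $K$ independent uniform patterns. Sampled evidence is then a cue taken from one of the memories. A little more than $\log_2K$ bits identify the memory, but recall near equilibrium is still slow at that length. Define

$$\alpha(\kappa)=\min\big\{\kappa\log_2(4/3),\ 1-\kappa\log_2(3/2)\big\}.$$

Its maximum is $\alpha(1)=0.415\ldots$, and it is positive for $0<\kappa<1.709$.

**Theorem 6** *Fix $\kappa>0$. Suppose that $\log n=o(\log K)$, $\log K=o(n)$ and $\Delta=o(n)$, and use sampled $k$-evidence with $k=\lfloor\kappa\log_2K\rfloor$. With probability $1-o(1)$ over the memories:*

1. *Every search that is $M$-regular on $G$ and has $\Pr[G\text{ and success}]\ge1/2$ satisfies $(T+1)M\ge K^{\alpha(\kappa)-o(1)}$.*
2. *If $\kappa\le3/2$, some annealing with single-unit updates and $T=K^{\alpha(\kappa)+o(1)}$ is 2-close on an event $G$ with $\Pr[G\text{ and success}]\ge0.9$.*

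**Proof:** The memories are distinct with probability $1-o(1)$.

*Part 1.* Fix a small $\eta>0$, and put $r=\lfloor(1/2-\eta)n\rfloor$ and $L_0=\lceil\eta^{-2}\rceil$. The probability that some ball of radius $r$ contains $L_0$ memories is at most

$$2^n\big(K\exp(-2\eta^2n)\big)^{L_0}=o(1).$$

So we may assume $L(r)<L_0$. For large $n$ we also have $V\le K\exp(-2\eta^2n)\le(3/4)^k$ and $1-s/n\le3/4+\eta$.

For fixed $e$, the number $N(e)$ is binomial with mean $\mu=K2^{-k}$. By the Chernoff bound it exceeds $6\mu+2n$ with probability at most $2^{-2n}$. There are at most $3^n$ choices of $e$, so we may assume that this never happens.

The probability of $e$ as sampled evidence is $N(e)/\mu$ times its probability as uniform evidence. Theorem 3 therefore gives

$$\frac12\le\Big(6+\frac{2n\,2^k}{K}\Big)(T+1)\,M\,(L_0+1)(n+1)(3/4+\eta)^k.$$

Since $n=K^{o(1)}$, letting $\eta$ tend slowly to 0 yields

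$$(T+1)M\ge K^{-o(1)}\min\{1,K2^{-k}\}\,(4/3)^k=K^{\alpha(\kappa)-o(1)}.$$

*Part 2.* For $\kappa\le1$ use theorem 5. For $1<\kappa\le3/2$, put $v=\lfloor2k/3\rfloor$, so that $2^v\le K$. Let $\bar N$ be the average of $N(R)$ over the subsets $R\subseteq e$ of size $v$. Its expectation over the memories and the cue is at most $1+K2^{-v}\le2K2^{-v}$.

With probability at least $1-1/n$ we thus have $\bar N\le2nK2^{-v}$. Since $N(e)\ge1$, Jensen's inequality then gives

$$q(e)\ge\frac{2^{-k}\binom kv}{\bar N}\ge\frac{\binom kv2^v}{2nK\,2^k}=K^{-\alpha(\kappa)-o(1)}.$$

The last step uses $\binom kv2^v=3^k/k^{O(1)}$.

Apply lemma 3 with $\ell$ equal to $n$ divided by this lower bound, rounded up. By Markov's inequality, for all but an $o(1)$ fraction of the sets of memories, the lower bound on $q(e)$ holds for all but an $o(1)$ fraction of the cues. For each such set, fix the schedule by averaging. □

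### 6.2. Which rules can be annealed?

A *language* $\Gamma$ is a finite set of Boolean relations. Here a knowledge base over $\Gamma$ is a satisfiable conjunction of these relations applied to atoms. Call $\Gamma$ *simple* if its relations are all Horn, or all dual Horn, or all definable in 2-CNF.

We use the following standard consequence of [Post 41] and [Schaefer 78]. If $\Gamma$ is not simple, then $a\oplus b\oplus c=0$ is definable by a conjunction of relations of $\Gamma$, using the constants 0 and 1 and existentially quantified atoms.

**Theorem 7**

1. *If $\Gamma$ is simple, every knowledge base over $\Gamma$ with $n$ atoms has an annealing with no hidden units, $\Delta=1$ and $T=2n$. It is 2-close on an event $G$, and $\Pr[G\text{ and success}\mid e]\ge0.99$ for every consistent $e$. Its energies may have high order, but can be evaluated in polynomial time.*
2. *Otherwise, for $\epsilon,n,k,\Delta$ as in theorem 4, the bounds of that theorem hold for some knowledge base over $\Gamma$ of size $O(n^2)$ and some distribution of consistent evidence with $k+2$ literals.*

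**Proof:** *Part 1.* Negating all atoms turns a dual Horn formula into a Horn formula. In a satisfiable 2-CNF, negate the atoms that are true in some fixed model. The all-zero assignment is then a model, so each clause has a negative literal and is Horn. It is therefore enough to treat Horn formulas.

Identify an assignment with its set of true atoms, and let $cl(x)$ be its closure under forward chaining. Run the start phase of lemma 3 with $d=0$. This reaches the set $I$ of atoms clamped to true.

For $t=1,\dots,n$, rank $x$ by $|x|$, adding a penalty of $n+1$ unless $cl(x)\cap\{1,\dots,t\}\subseteq x$. Every unpenalized state that contains $I$ contains

$$x_t=I\cup\big(cl(I)\cap\{1,\dots,t\}\big),$$

and $x_t$ is itself unpenalized. It agrees with $e$, because $cl(I)$ is contained in every solution. So $x_t$ is the unique minimum under $e$.

Consecutive minima differ at most at unit $t$, and $x_n=cl(I)$ is a solution. Pass to a low positive temperature as in lemma 3. The rankings are integer-valued, so $\beta=O(n)$ is enough.

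*Part 2.* Split the system of theorem 4 into $O(n^2)$ ternary equations by naming partial sums. Replace each equation by its definition over $\Gamma$. Represent the constants by two atoms that the evidence always clamps, and add uniform $k$-evidence on the original atoms.

Now regard all the added atoms as hidden units. A search for the new knowledge base becomes a search for the original system, with the same $T$, $M$ and $\Delta$. □

## 7. Related work and discussion

### 7.1. Connectionist approaches

The translations of [Pinkas 91] concern what a network can represent, as does recent work such as [Reinhart, De les Coves 26]. Our bounds grant unlimited powers of representation and concern only the search.

[Bruck, Goodman 90] showed that polynomial-size networks whose local optima solve an NP-hard problem would imply NP = coNP. [Pinkas, Dechter 95] showed that no deterministic uniform activation rule reaches a global minimum from every initial state of every cyclic network. The first result is conditional and concerns hard problems. The second fixes the network, and chooses the start and the order of updates adversarially. Theorem 4 concerns a tractable problem, with a random start and random evidence, and leaves the choice of the network to the designer.

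Slow annealing and tempering are well known for particular energies and paths. Examples are parity constraints with their natural energy [Franz et al. 01], tempering for the Potts model [Bhatnagar, Randall 04], and the paths used by diffusion and autoregressive samplers [Ghio et al. 24]. Deducing slowness from a forbidden range of distances is the overlap gap method [Gamarnik 21], and the crossing argument in theorem 3 is of this familiar kind. What is new, to our knowledge, is theorem 2: clamping produces such a gap for every energy function.

The closest bound we know that ranges over a designer's choices is [Štefankovič et al. 18]. It rules out all weightings of hole patterns in a Markov chain for perfect matchings. [Gupta et al. 24] show that conditioning a diffusion model is hard for all algorithms, assuming one-way functions.

Lemma 2 is an elementary instance of the correlation inequ of [Harris 60]. It is related in spirit to sampling lemmas for randomized optimization [Gärtner, Welzl 01]. The average over random defaults that produces $4/3$ in theorem 5 is the same calculation as in [Schöning 99].

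### 7.2. Symbolic systems

Regularity is a probabilistic version of a basic feature of preferential semantics [Shoham 88]. Theorem 3 therefore also applies to symbolic reasoners that improve their guess over time. Suppose that such a reasoner starts at random, and that its guess at each stage is a uniformly chosen best model of a ranking fixed in advance. On the knowledge bases of theorem 4, it must either use exponentially many stages or change many beliefs at once.

[Gopalan et al. 09] classify Boolean languages by the connectivity of their solution sets. Theorem 7 asks a different question, since an annealing may pass through states that are not models and may rank them freely.

### 7.3. Limitations

The condition on equilibrium cannot be removed.

**EXAMPLE 7.1** Take $n$ hidden bits. Drive the unclamped units to 0, copy the visible state into the hidden bits, and then drive the unclamped units to 1 without updating the hidden bits. Each step is a low-temperature update for a suitable energy. At the end, with high probability, atom $i$ is clamped exactly when $x_i=h_i$. The read-out now knows the evidence and can solve the parity system.

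This network stores a record of the evidence in a state far from equilibrium. Theorem 4 says that every fast design must leave equilibrium at some time. It does not say that the excess work cannot be recovered later.

The way in which evidence is presented also matters. The results do not cover a network that receives a separate bit marking each clamped atom, or two clamped copies of each atom, or units with a third value meaning "unknown". Finally, the bounds concern finding a model. They do not by themselves cover the task of answering a single yes-or-no query.

## 8. Conclusions

The aim of this article was to find out whether a better encoding or a better schedule can make reliable annealing fast. Suppose that evidence is given by clamping, and that the network moves gradually from a random start while staying near equilibrium. Then the hardest knowledge bases cost a factor of $4/3$ in time for each literal of evidence. This cost already appears for parity constraints, and no number of hidden units reduces it. Horn, dual Horn and 2-CNF knowledge bases avoid it.

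Two questions remain. One is the exact exponent in theorem 6 for $\kappa>3/2$. The other is whether a comparable lower bound holds far from equilibrium for networks that have no hidden units.
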